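\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vr}[1]{\boldsymbol{#1}}
\newcommand{\Za}{Z_{\mathfrak a}}
\newcommand{\Leb}{\mathcal L}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Error Bound for Dynamic Bayesian Network
Abstractions of Structured Stochastic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the dimension-dependent error bound of Soudjani, Abate, and
Majumdar for abstracting a Markov process as a finite dynamic Bayesian network
(DBN). The bound concerns the probability of staying in a bounded set over a
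finite horizon. It applies to processes on $\mathbb R^n$ whose transition
density is a product of one-dimensional factors, each Lipschitz continuous in
the current state.

We obtain the bound from one estimate on the likelihood ratio of a whole path
and a union bound on the first exit time. The proof needs no value functions,
no induction over time or dimension, and no coupling. The hypotheses and
constants are the original ones, with one necessary correction: the supremum
defining the density bound $M$ is taken over the states at which the original
proof uses it. An example shows that the bound is false with $M$ as printed in
the 2015 arXiv version.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Networks of physical components driven by noise are commonly modeled as Markov
processes with many real-valued state variables. A basic safety question about
such a model is probabilistic invariance: how likely is the state to stay in a
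prescribed set $A$ for $N$ steps? The answer is rarely available in closed
form, so it is computed on a finite abstraction and transferred back by means
of an error bound.

The work in \cite{AKLP10} derives such a bound from Lipschitz continuity of
the transition density, and \cite{TA13} treats bounded linear temporal
properties by viewing the abstraction as a perturbation of the kernel. For
densities that factor over the coordinates, Soudjani, Abate, and Majumdar
\cite{SAM15,SAM17} partition each axis separately and store the result as a
dynamic Bayesian network (DBN). Factored abstractions have recently been built
from data as well \cite{NMSA26}. The main theorem of \cite{SAM15} (Theorem~9
there)\footnote{All statement numbers of \cite{SAM15}, and all our comments on
its definitions and proofs, refer to the arXiv version of July 2015.} assumes
that the factors are Lipschitz continuous in each state variable, and bounds
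the abstraction error by
\[
MN\Leb(A\Delta\bar A)+N\sum_{i=1}^n\mathcal O_i\delta_i .
\]
The first term pays for enlarging $A$ to a union of cells $\bar A$, with $M$ a
bound on the density. In the second, $\delta_i$ is the mesh of the $i$th axis
and $\mathcal O_i$ measures the influence of the $i$th variable. The argument
of \cite{SAM15} proceeds through Bellman recursions and the Lipschitz
continuity of their solutions.

We present a direct proof. The density of a path is a product of $nN$
one-dimensional factors, and the abstraction changes each factor $f$ by at
most a known amount $\eta$. The likelihood ratio of the path is therefore at
least $1-\sum\eta/f$. A single term $1/f$ may be arbitrarily large, but its
mean over a set is at most the length of that set, because $f$ cancels. Taking
the mean gives exactly $N\sum_i\mathcal O_i\delta_i$, and handles time and
dimension in one step. The closest earlier ideas are the factor-by-factor
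comparison of paths by Kearns and Koller \cite{KK99} and the expectation
method of Hoang and Tessaro \cite{HT16}.

Our statement departs from the printed one in a single place. In \cite{SAM15}
the constant $M$ is defined through transitions that start in $A\Delta\bar A$,
but it is applied to transitions that start in $A$. We use the second meaning,
and Example~\ref{exm:M} shows that the theorem fails with the first.

Section~\ref{sec:prelim} fixes the class of processes and the invariance
problem. Section~\ref{sec:abstraction} recalls the abstraction and states the
error bound. Section~\ref{sec:comparison} compares the argument with existing
ones, and Section~\ref{sec:concl} concludes. The Appendix contains the
complete proofs, which invoke none of the cited results.

\section{Structured Markov Processes and Probabilistic Invariance}
\label{sec:prelim}

\subsection{Structured Markov Processes}

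Let $\mathbb N_n=\{1,\ldots,n\}$. Vectors are set in bold, $\Leb$ is Lebesgue
measure, and $\vr 1_B$ is the indicator of a set $B$. We call a discrete-time
Markov process on $\mathbb R^n$ \emph{structured} if it has a transition
density of the form
\begin{equation}
\label{eq:product}
t_{\mathfrak s}(\bar{\vr s}|\vr s)=\prod_{j=1}^n t_j(\bar s_j|\vr s),
\end{equation}
where each \emph{factor} $t_j$ is jointly measurable and $t_j(\cdot|\vr s)$ is
a probability density on $\mathbb R$ for every $\vr s$. This is the model of
\cite{SAM15}, in which the state variables are driven by independent noises.
The factors need not be bounded or positive.

Fix a horizon $N\ge1$ and an initial state $\vr s(0)=\vr s_0$. The \emph{path
law} $P$ of the process is the distribution of $(\vr s(1),\ldots,\vr s(N))$.
Its density is
\begin{equation}
\label{eq:path}
\prod_{k=1}^N\prod_{j=1}^n t_j\bigl(s_j(k)\,\big|\,\vr s(k-1)\bigr).
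\end{equation}

\subsection{Probabilistic Invariance}

\begin{definition}[Probabilistic Invariance]
For a bounded Borel set $A\subset\mathbb R^n$ and $\vr s_0\in A$, the
\emph{invariance probability} is
\[
p_N(\vr s_0,A)=P\{\vr s(k)\in A\text{ for all }k\in\mathbb N_N\}=P(A^N).
\]
\end{definition}

\section{DBN Abstractions and Their Error}
\label{sec:abstraction}

\subsection{The Finite Abstraction}

We recall the output of \cite[Algorithm~1]{SAM15}. Let $D_i$ be the projection
of $A$ on the $i$th axis and let $D=D_1\times\cdots\times D_n$. Split each
$D_i$ into finitely many non-empty measurable \emph{bins},\footnote{The sets
$D_i$ are Lebesgue measurable but need not be Borel. Measurability is
therefore understood with respect to the product of the Lebesgue
$\sigma$-algebras of the axes.} and pick an arbitrary representative point in
each bin. Write $Z_i$ for the set of representatives and $\Xi_i(z)$ for the
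bin of $z\in Z_i$. The \emph{cells} $\Xi(\vr z)=\prod_i\Xi_i(z_i)$, for
$\vr z\in Z=\prod_iZ_i$, partition $D$. The abstraction map $\xi$ sends every
point of $\Xi(\vr z)$ to $\vr z$. We extend it by $\xi(\vr s)=\vr s$ for
$\vr s\notin D$.

The $j$th variable of the DBN takes values in $Z_j\cup\{\phi_j\}$, where the
extra symbol $\phi_j$ receives the mass falling outside $D_j$. The transition
probabilities between states of $Z$ are
\begin{equation}
\label{eq:dbn}
\mathbb P(\bar{\vr z}|\vr z)
=\prod_{j=1}^n\int_{\Xi_j(\bar z_j)}t_j(x|\vr z)\,dx .
\end{equation}
The $j$th integral is an entry of the conditional probability table of the
$j$th variable, whose parents are the coordinates on which $t_j$ depends.
States containing some $\phi_j$ are unsafe, so their outgoing transitions play
no role here.

\subsection{Probabilistic Invariance for the DBN}

The DBN starts at $\vr z(0)=\vr z_0=\xi(\vr s_0)$, and its safe set is
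$\Za=\xi(A)$. Since $\vr z_0\in\Za$, its invariance probability is
\begin{equation}
\label{eq:dbn_inv}
p_N(\vr z_0,\Za)=\sum_{\vr z(1),\ldots,\vr z(N)\in\Za}\ \prod_{k=1}^N
\mathbb P\bigl(\vr z(k)\,\big|\,\vr z(k-1)\bigr).
\end{equation}
Let $\bar A=\bigcup_{\vr z\in\Za}\Xi(\vr z)$ be the union of the cells that
meet $A$. Then $A\subseteq\bar A\subseteq D$, and the symmetric difference
$A\Delta\bar A$ equals $\bar A\setminus A$.

In the spirit of \cite{TA13}, we move the abstraction back to $\mathbb R^n$.
The \emph{rounded process} is the structured process with factors
$t_j(\cdot|\xi(\vr s))$: it rounds its state before drawing the next one.

\begin{lemma}
\label{lem:rounded}
If $Q$ is the path law of the rounded process started at $\vr s_0\in A$, then
$p_N(\vr z_0,\Za)=Q(\bar A^N)$.
\end{lemma}

The abstraction error thus splits into a change of set and a change of
measure:
\begin{equation}
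\label{eq:split}
p_N(\vr z_0,\Za)-p_N(\vr s_0,A)
=P(\bar A^N\setminus A^N)+\bigl[Q(\bar A^N)-P(\bar A^N)\bigr].
\end{equation}

\subsection{Quantification of the Error}

The first term of \eqref{eq:split} is controlled by the constant
\begin{equation}
\label{eq:M}
M=\sup\{t_{\mathfrak s}(\bar{\vr s}|\vr s)\ :\ \vr s\in A,\
\bar{\vr s}\in A\Delta\bar A\},
\end{equation}
with the conventions $\sup\emptyset=0$ and $\infty\cdot0=0$. For the second
term we use the continuity hypothesis of \cite{SAM15}.

\begin{assumption}
\label{ass:lip}
There are finite constants $d_{ij}\ge0$, $i,j\in\mathbb N_n$, such that
\[
|t_j(x|\vr s)-t_j(x|\vr s')|\le d_{ij}|s_i-s_i'|
\]
whenever $x\in D_j$ and $\vr s,\vr s'\in D$ differ only in coordinate $i$.
\end{assumption}

The \emph{out-weight} of the $i$th variable is
$\mathcal O_i=\sum_{j=1}^n d_{ij}\Leb(D_j)$, and $\delta_i$ denotes the
largest diameter of a bin of $D_i$. Under Assumption~\ref{ass:lip}, rounding
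changes each factor by a uniformly bounded amount. The next lemma turns such a
change into a bound on path probabilities.

\begin{lemma}
\label{lem:ratio}
Let $P,Q$ be the path laws of two structured processes with factors $t_j,t_j'$
and a common initial state $\vr s_0\in D$. Suppose that
$|t_j(x|\vr s)-t_j'(x|\vr s)|\le\eta_j$ for all $j\in\mathbb N_n$, $x\in D_j$,
and $\vr s\in D$. Then every measurable set $E\subseteq D^N$ satisfies
\[
|P(E)-Q(E)|\le N\sum_{j=1}^n\eta_j\Leb(D_j).
\]
\end{lemma}

Applying the lemma to the rounded process yields \cite[Theorem~9]{SAM15}.

\begin{theorem}
\label{thm:main}
Consider a structured process and a bounded Borel set $A$ for which
Assumption~\ref{ass:lip} holds, and let $M$ be given by \eqref{eq:M}. For every
choice of bins and representatives, every horizon $N$, and every
$\vr s_0\in A$,
\begin{equation}
\label{eq:main}
|p_N(\vr s_0,A)-p_N(\vr z_0,\Za)|
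\le MN\Leb(A\Delta\bar A)+N\sum_{i=1}^n\mathcal O_i\delta_i .
\end{equation}
Moreover, $p_N(\vr s_0,A)-p_N(\vr z_0,\Za)\le N\sum_i\mathcal O_i\delta_i$.
\end{theorem}

\begin{remark}
Theorem~6 of \cite{SAM15} defines $M$ as the supremum of
$t_{\mathfrak s}(\bar{\vr s}|\vr s)$ over
$\vr s,\bar{\vr s}\in A\Delta\bar A$. Its proof, however, uses
$t_{\mathfrak s}(\bar{\vr s}|\vr s)\le M$ for $\vr s\in A\cap\bar A=A$ and
$\bar{\vr s}\in A\Delta\bar A$, which is \eqref{eq:M}. The distinction is
irrelevant when $\Leb(A\Delta\bar A)=0$, for instance when $A$ is a box. In
general the printed definition cannot be kept, as the following example shows.
\end{remark}

\begin{example}
\label{exm:M}
Let $n=2$, $N=1$, $C=(1,2]^2$, and $A=[0,2]^2\setminus C$. Split $D_1=[0,2]$
into $m$ intervals of equal length, and keep $D_2=[0,2]$ as one bin. Every
cell meets $A$, so $\Za=Z$ and $A\Delta\bar A=C$. With
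$\lambda(u)=\max\{0,1-|u|\}$, take
\[
t_1(x|\vr s)=\vr 1_{(1,2]}(x),\qquad
t_2(x|\vr s)=\lambda(s_1)\vr 1_{(1,2]}(x)+(1-\lambda(s_1))\vr 1_{[0,1]}(x).
\]
Assumption~\ref{ass:lip} holds with $d_{12}=1$ and all other $d_{ij}=0$, so
$\sum_i\mathcal O_i\delta_i=4/m$. From $\vr s_0=(0,0)$ the process jumps into
$C$ almost surely, whereas the DBN never leaves $Z$. The error is therefore
$1$.

For $\vr s\in C$ we have $\lambda(s_1)=0$, so $t_{\mathfrak s}$ vanishes on
$C\times C$. With the printed constant, \eqref{eq:main} would read $1\le4/m$,
which fails for $m\ge5$. It still fails if the zero constants $d_{ij}$ are
replaced by sufficiently small positive ones. With \eqref{eq:M} we have $M=1$,
and the bound $1+4/m$ tends to the true error as $m\to\infty$. \qed
\end{example}

\section{Comparison with the State of the Art}
\label{sec:comparison}

We compare the proof with three existing lines of argument. The first two lead
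to \eqref{eq:main}, and both work in two stages: they combine the $n$
coordinates into a one-step error, and then propagate that error through the
$N$ time steps. Table~\ref{tab:comparison} lists what each requires.

\paragraph{Dynamic programming.}
In \cite{SAM15} the invariance probabilities for $A$, $\bar A$, and $\Za$ are
characterized by three Bellman recursions. A backward induction compares the
first two (Theorem~6 there). A telescoping expansion of \eqref{eq:product}
shows that the value functions for $\bar A$ are Lipschitz continuous (Lemma~7
there). To reach \eqref{eq:main} one still needs a coordinatewise form of that
lemma and a second induction, of the kind used in \cite{AKLP10}, comparing the
last two recursions. These final steps are not written out in \cite{SAM15}.
One can merge the two inductions, but the value functions, the telescoping
expansion, and one induction remain.

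\paragraph{Total variation.}
The distance between two path laws is at most the sum of the one-step
distances, by induction on the horizon; see \cite{TA13} and
\cite[Theorem~1]{ART14}. The one-step distance between product kernels is in
turn at most the sum of the distances between their factors, by removing one
factor at a time; see \cite[Lemma~1]{OVR14} for the finite case.
Lemma~\ref{lem:ratio} can be deduced from these two facts, once the states
outside $D$, about which nothing is assumed, are lumped into absorbing states.
What we contribute is thus the proof of the lemma, which replaces both facts
and the lumping by one computation. Arguments based on maximal couplings or
overlaps \cite{ART14,LP24} give sharper bounds that are nonlinear in $N$; we
do not recover those.

\paragraph{Likelihood ratios.}
Kearns and Koller \cite{KK99} compare the paths of two finite DBN models factor
by factor. Since a small factor may have a large relative error, they set
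aside the paths containing a factor below a threshold, bound the ratio
uniformly on the other paths, and then tune the threshold. The resulting bound
is of the order of the square root of the perturbation. We instead average a
path-dependent lower bound on the ratio. This principle is known in
cryptography as the expectation method \cite{HT16}, which extends Patarin's
H-coefficient technique \cite{Pat08}. In our setting the average is immediate
from \eqref{eq:cancel}, so no threshold is needed and no constant is lost.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of three derivations of \eqref{eq:main}.}
\label{tab:comparison}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
 & dynamic programming & total variation & this paper\\
\hline
auxiliary objects & value functions & rounded, lumped kernels & rounded process\\
\hline
over $n$ coordinates & telescoping expansion & product lemma & both at once,\\
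over $N$ steps & backward induction & induction or coupling & by \eqref{eq:key} and \eqref{eq:cancel}\\
\hline
from $A$ to $\bar A$ & backward induction & union bound & union bound\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Directions}
\label{sec:concl}

The discretization term in the bound of \cite{SAM15} is a sum over the $nN$
nodes of the unrolled network. Each node contributes the largest change of its
density times the length of the corresponding set $D_j$. Invariance enters
this estimate only through the choice $E=\bar A^N$, so the same term bounds
the error for any set of length-$N$ sequences of cells in $D$. A natural next
step is to let $\eta_j$ depend on the current cell, with the aim of obtaining
error estimates suited to adaptive grids.

\begin{thebibliography}{99}

\bibitem{AKLP10}
A.~Abate, J.-P.~Katoen, J.~Lygeros, and M.~Prandini.
Approximate model checking of stochastic hybrid systems.
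\emph{European Journal of Control}, 16(6):624--641, 2010.

\bibitem{ART14}
A.~Abate, F.~Redig, and I.~Tkachev.
On the effect of perturbation of conditional probabilities in total variation.
\emph{Statistics \& Probability Letters}, 88:1--8, 2014. arXiv:1311.3066.

\bibitem{SAM15}
S.~Esmaeil Zadeh Soudjani, A.~Abate, and R.~Majumdar.
Dynamic Bayesian networks as formal abstractions of structured stochastic
processes. arXiv:1507.00509, July 2015. Conference version in
\emph{CONCUR 2015}, volume~42 of \emph{LIPIcs}, pages 169--183.

\bibitem{SAM17}
S.~Esmaeil Zadeh Soudjani, A.~Abate, and R.~Majumdar.
Dynamic Bayesian networks for formal verification of structured stochastic
processes. \emph{Acta Informatica}, 54(2):217--242, 2017.

\bibitem{HT16}
V.~T.~Hoang and S.~Tessaro.
Key-alternating ciphers and key-length extension: Exact bounds and multi-user
security. In \emph{CRYPTO 2016}. Springer, 2016.

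\bibitem{KK99}
M.~Kearns and D.~Koller.
Efficient reinforcement learning in factored MDPs.
In \emph{International Joint Conference on Artificial Intelligence}, 1999.

\bibitem{LP24}
S.~Lobel and R.~Parr.
An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

\bibitem{NMSA26}
M.~Nazeri, F.~B.~Mathiesen, S.~Soudjani, and A.~Abate.
Data-driven factored abstractions of stochastic systems.
arXiv:2611.24663, 2026.

\bibitem{OVR14}
I.~Osband and B.~Van Roy.
Near-optimal reinforcement learning in factored MDPs.
In \emph{Advances in Neural Information Processing Systems}, pages 604--612,
2014. arXiv:1403.3741.

\bibitem{Pat08}
J.~Patarin.
The ``coefficients H'' technique.
In \emph{Selected Areas in Cryptography (SAC 2008)}. Springer, 2009.

\bibitem{TA13}
I.~Tkachev and A.~Abate.
Formula-free finite abstractions for linear temporal verification of
stochastic hybrid systems.
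In \emph{Hybrid Systems: Computation and Control}, pages 283--292. ACM, 2013.

\end{thebibliography}

\appendix
\section{Proof of Statements}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rounded}]
The set $\bar A^N$ is the disjoint union of the sets
$\Xi(\vr z(1))\times\cdots\times\Xi(\vr z(N))$ with all $\vr z(k)\in\Za$. On
such a set the density of $Q$ is $\prod_{k,j}t_j(s_j(k)|\vr z(k-1))$. Each
factor is a function of a different scalar variable, so by \eqref{eq:dbn} the
integral is $\prod_k\mathbb P(\vr z(k)|\vr z(k-1))$. Summing gives
\eqref{eq:dbn_inv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
For finitely many numbers $a_r\ge0$, the union bound for independent events of
probabilities $\min\{a_r,1\}$ gives the Weierstrass product inequality
$\prod_r\max\{0,1-a_r\}\ge1-\sum_ra_r$.

Let $f_{kj}=t_j(s_j(k)|\vr s(k-1))$ and $g_{kj}=t_j'(s_j(k)|\vr s(k-1))$ be the
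factors of the two path densities \eqref{eq:path}, and let $\mathbb E$ denote
expectation under $P$. All $f_{kj}$ are positive $P$-almost surely. For such
paths in $E$, the hypothesis gives
$g_{kj}/f_{kj}\ge\max\{0,1-\eta_j/f_{kj}\}$. Hence
\begin{equation}
\label{eq:key}
Q(E)\ \ge\ \mathbb E\Bigl[\vr 1_E\prod_{k,j}\frac{g_{kj}}{f_{kj}}\Bigr]
\ \ge\ P(E)-\sum_{k,j}\eta_j\,\mathbb E\Bigl[\frac{\vr 1_E}{f_{kj}}\Bigr],
\end{equation}
where the first inequality holds because the middle term is the $Q$-measure of
the part of $E$ on which all $f_{kj}$ are positive. On $E$ we have
$s_j(k)\in D_j$. Given $\vr s(k-1)=\vr s$, the variable $s_j(k)$ has density
$t_j(\cdot|\vr s)$, so
\begin{equation}
\label{eq:cancel}
\mathbb E\Bigl[\frac{\vr 1_E}{f_{kj}}\,\Big|\,\vr s(k-1)=\vr s\Bigr]
\ \le\ \int_{\{x\in D_j\,:\,t_j(x|\vr s)>0\}}
\frac{t_j(x|\vr s)}{t_j(x|\vr s)}\,dx\ \le\ \Leb(D_j).
\end{equation}
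Thus $P(E)-Q(E)\le N\sum_j\eta_j\Leb(D_j)$. Exchanging the two processes gives
the same bound for $Q(E)-P(E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound the two terms of \eqref{eq:split}. A path in $\bar A^N\setminus A^N$
leaves $A$ for the first time at some $k\in\mathbb N_N$, and then
$\vr s(k-1)\in A$ and $\vr s(k)\in A\Delta\bar A$. By \eqref{eq:M}, for each
$k$ this has probability at most $M\Leb(A\Delta\bar A)$. Therefore
\[
0\le P(\bar A^N\setminus A^N)\le MN\Leb(A\Delta\bar A).
\]
Next, move from $\vr s\in D$ to $\xi(\vr s)$ one coordinate at a time. The
intermediate points lie in the product set $D$, and coordinate $i$ moves by at
most $\delta_i$. By Assumption~\ref{ass:lip},
$|t_j(x|\vr s)-t_j(x|\xi(\vr s))|\le\sum_id_{ij}\delta_i$ for all $x\in D_j$.
Lemma~\ref{lem:ratio}, with $\eta_j=\sum_id_{ij}\delta_i$ and $E=\bar A^N$,
gives
\[
|Q(\bar A^N)-P(\bar A^N)|
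\le N\sum_{j=1}^n\sum_{i=1}^nd_{ij}\delta_i\Leb(D_j)
=N\sum_{i=1}^n\mathcal O_i\delta_i .
\]
Substituting the two estimates in \eqref{eq:split} proves both claims.
\end{proof}

\end{document}
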